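# An Assumption-Free Certification Theory for Out-of-Bag Plateau Search in Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Plateau rules declare a Random Forest large enough when its out-of-bag (OOB) score changes by at most a tolerance $\varepsilon$ between two ensemble sizes. Such a rule could be misled, because corrected and spoiled predictions may cancel while the forest is still far from its limit. Existing analyses exclude this possibility by assuming a form for the score curve.

This paper shows that, for binary majority vote, the bootstrap itself limits the cancellation. For every data set of size $n$ and every base learner, the OOB accuracy is unlikely to pass a plateau test while more than a fraction $(n\varepsilon^2+1/n)^{1-o(1)}$ of the OOB predictions differs from the infinite forest, up to a term that decays faster than any power of the ensemble size. The same bound holds for the accepted trials of triplet-based plateau search in its exact stationary regime, and its exponent is optimal. The threshold for uniform reliability is therefore $\varepsilon\sqrt n\to0$. The guarantee fails for hold-out accuracy, for averaged class probabilities, and for six classes.

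The stationary ensemble size is also bounded. Under a regular margin distribution it lies between the orders $n^{-2}\varepsilon^{-4}$ and $\varepsilon^{-2}$, and the first order is attained.

## 1 Introduction

Consider a binary classification problem with $n$ training observations. A Random Forest (Breiman, 2001) fits each of its $T$ trees to a bootstrap sample and predicts by majority vote. Every observation is absent from about $37\%$ of the samples, and the votes of those trees give the OOB accuracy $S_T$. The aim in choosing $T$ is to bring $S_T$ close to the accuracy $S_\infty$ of the infinite forest without training unnecessary trees.

Since $S_\infty$ is unobserved, a common practice is to look for a plateau. The triplet-based search of Porvatov et al. (2026) compares the scores of nested forests of sizes $L=B/\mathrm{sf}$, $B$, and $R=B\cdot\mathrm{sf}$, and moves $B$ according to whether the gaps exceed a tolerance $\varepsilon$. Dukhovny and Lange (2026) described this search as a birth–death Markov chain. Assuming a power-law mean score, a variance $v/T$, Gaussian gaps, and independent tests, they located its stationary center at a multiple of $\varepsilon^{-2}$.

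That analysis describes where the search settles. It leaves open whether the forests found there are sufficient when the assumed score model is unavailable. The difficulty is that accuracy is a signed sum. Additional trees correct some predictions and spoil others, so a flat score does not by itself imply stable predictions. On a hold-out set the cancellation can be exact (Proposition 4).

This paper proves that OOB evaluation behaves differently. Suppose that a fraction $\Delta$ of the predictions is still unresolved. If these predictions fluctuated independently, the accuracy would fluctuate on the scale $\sqrt{\Delta/n}$, and a gap below $\varepsilon$ would indicate that $\Delta\lesssim n\varepsilon^2$. In a forest they are dependent, and each tree is a function of the same bootstrap sample that decides where it is evaluated. Nevertheless, the exponent given by the independent calculation turns out to be correct for every base learner.

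The argument has three parts. Each tree is first conditioned on a noisy copy of its votes, which removes their collective fluctuations. An entropy count then shows that enough randomness survives: a tree spends about $0.658$ nats per observation on its bootstrap sample, whereas its OOB votes can express at most $0.255$ further nats per observation. The surviving randomness makes the accuracy anti-concentrated. Finally, a multiscale argument removes all conditions on the distribution of the margins.

Three results follow. First, a passed plateau test certifies the individual OOB predictions of both forests involved (Theorem 3). Second, the worst-case stationary error of plateau search is determined up to an arbitrarily small loss in the exponent (Theorems 5 and 6). Third, the stationary ensemble size obeys a lower bound of order $n^{-2}\varepsilon^{-4}$ under regular margins, and this order is attained (Theorem 8).

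Section 2 discusses earlier work. Section 3 treats a single plateau test, and Section 4 treats the Markov chain. Section 5 describes the consequences and the limitations. All proofs are collected in Appendix A.

## 2 Related Work

### 2.1 Convergence Diagnostics for Random Forests

Oshiro et al. (2012) compared scores along a doubling grid. Latinne et al. (2001) compared forests by a McNemar test, which also uses the square root of the number of changed predictions as its noise scale. Hernández-Lobato et al. (2013) proposed disagreement with the infinite ensemble as the measure of convergence, and that is the quantity certified here. Kalman and Moscovich (2026) studied the different problem of stopping the vote at a single test point.

Probst and Boulesteix (2018) showed that the expected error can be non-monotone in $T$. Under smooth margin distributions, Lopes (2020) and Cannings and Samworth (2017) obtained expansions of the mean population error and upper bounds on its variance. Lopes (2019) proved a central limit theorem and bootstrap consistency in a first-order model, in which one uniform variable drives all predictions of a tree.

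The closest guarantee is Proposition 1 of Porvatov et al. (2026). It converts a plateau gap into a distance from the limiting score, provided that the score curve has a power-law tail.

### 2.2 Assumption-Free Bounds and Anti-Concentration

Soloff et al. (2024) proved that bagging makes every bounded base learner stable. The present work shares their goal of relying on the resampling scheme alone, although it needs a lower bound on fluctuations. Such lower bounds are known for inner products of two independent high-entropy vectors (Chakrabarti and Regev, 2012; Rao and Yehudayoff, 2022). The statistic here is a sum of thresholds of many such vectors.

Conditioning on a Gaussian observation to reduce correlations at a small entropy cost is due to Eldan (2020), and is used in the form given by El Alaoui and Montanari (2022). The additional freezing of coordinates in Lemma 9 is related to the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). The proofs also use Lindeberg's replacement method and the second-order Poincaré inequality of Chatterjee (2009).

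### 2.3 Position of the Present Work

The convergence results above start from a model for the score or for the margins. The main theorem below assumes neither, and its constant does not depend on the data or the learner. It therefore applies to Breiman's majority-vote forest with arbitrary hyperparameters. It appears to be the first guarantee of this kind for a score-based plateau rule.

## 3 The Plateau Test as a Certificate

### 3.1 Votes, Margins, and Unresolved Predictions

The data set is fixed, and all probabilities refer to the randomness of training. A *tree* is any binary classifier computed from a bootstrap sample of size $n$ and auxiliary randomness. Different trees are independent and identically distributed.

For one tree, let $M_i$ indicate that observation $i$ is out of bag, so that $\mathbb EM_i=q=(1-1/n)^n$. Put $Z_i=0$ if $M_i=0$. Otherwise, put $Z_i=1$ if the tree classifies observation $i$ correctly and $Z_i=-1$ if it does not. The identity $|Z_i|=M_i$ is the only property of the learner used in the guarantees.

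Let $Z^{(t)}$ be the vote vector of tree $t$, and write
$$
m_i=\mathbb EZ_i,\qquad X_i(T)=\sum_{t\le T}Z_i^{(t)}.
$$
The numbers $m_i$ are the margins. Let $f(x)$ equal $0$, $1/2$, or $1$ according as $x$ is negative, zero, or positive. Define
$$
S_T=\frac1n\sum_i f(X_i(T)),\qquad S_\infty=\frac1n\sum_i f(m_i),\qquad
\Delta_T=\frac1n\#\{i:m_iX_i(T)\le0\}.
$$
Thus $\Delta_T$ is the fraction of OOB predictions that differ from those of the infinite forest, with ties counted as differences. In particular,
$$
|S_T-S_\infty|\le\Delta_T.
$$

### 3.2 Anti-Concentration of the OOB Accuracy

Suppose that some trees have already produced integer vote totals $x_i$, and that $b$ further trees are added. Write
$$
X_i=x_i+\sum_{t=1}^bZ_i^{(t)},\qquad y_i=\frac{x_i+bm_i}{\sqrt b},\qquad F=\sum_if(X_i).\tag{1}
$$
The number $y_i$ measures the distance from a tie on the scale of the remaining randomness.

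**Proposition 1 (Anti-concentration).** *For $\lambda,\Lambda\ge1$ and $\alpha\in(0,1)$, there is $c=c(\lambda,\Lambda,\alpha)>0$ with the following property. Let $N=\#\{i:|y_i|\le\lambda\}$. If $\sum_ie^{-|y_i|}\le\Lambda N$ and $\min(b,N)\ge1/c$, then*
$$
\sup_z\mathbb P\big(|F-z|\le c\sqrt N\big)\le\alpha.
$$

The hypothesis requires that the observations near a tie are not greatly outnumbered by those slightly farther away. The next result removes it. For $\kappa\in(0,1/2]$, put
$$
r(T)=\left(n\varepsilon^2+\frac1n\right)^{1-\kappa}+T^{-1/\kappa}.
$$

**Proposition 2 (Predictability implies convergence).** *For $\eta,\alpha\in(0,1)$ and $\kappa\in(0,1/2]$, there is $C=C(\eta,\kappa,\alpha)$ with the following property. If $\widehat S$ is a function of the first $\lfloor(1-\eta)T\rfloor$ trees and of randomness independent of the $T$ trees, then, for every $\varepsilon\ge0$,*
$$
\mathbb P\big(|S_T-\widehat S|\le\varepsilon,\ \Delta_T>C\,r(T)\big)\le\alpha.
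$$

### 3.3 The Certificate

**Theorem 3 (OOB plateaus certify convergence).** *For $\mathrm{sf}>1$, $\kappa\in(0,1/2]$, and $\alpha\in(0,1)$, there is $C=C(\mathrm{sf},\kappa,\alpha)$ such that, for every binary data set, every base learner, every $\varepsilon\ge0$, and all nested forests of sizes $T$ and $T'\ge\mathrm{sf}\cdot T$,*
$$
\mathbb P\big(|S_{T'}-S_T|\le\varepsilon,\ \max(\Delta_T,\Delta_{T'})>C\,r(T)\big)\le\alpha.
$$

The test observes only two numbers, but the conclusion concerns the individual predictions of the forests actually trained. Since $\kappa$ is arbitrary, the second term of $r(T)$ can be made smaller than any fixed power of $1/T$.

### 3.4 Necessity of the Setting

Theorem 3 depends on OOB evaluation and on the small amount of information in a binary vote.

**Proposition 4 (False plateaus).** *Let $\alpha\in(0,1)$, let $n\ge C$ be even, and let $T'>T\ge C\log(n/\alpha)$, where $C$ is an absolute constant. In each setting below, there are data and a learner for which $S_\infty=1$, while $S_T=S_{T'}=1/2$ with probability at least $1-\alpha$:*

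1. *binary majority vote, scored on a hold-out set of size $n$;*
2. *binary classification by averaged class probabilities, scored out of bag;*
3. *plurality vote with six classes, scored out of bag.*

In these settings, even the tolerance $\varepsilon=0$ gives no uniform guarantee.

## 4 Markov Model and Stationary Guarantees

### 4.1 The Exact Chain

Let $T_{j+1}=\lceil\mathrm{sf}\cdot T_j\rceil$, starting from a positive integer $T_0$, and let $0<\varepsilon\le1$. A trial at level $j\ge1$ trains a fresh nested forest with $(L,B,R)=(T_{j-1},T_j,T_{j+1})$. Its left test passes if $|S_B-S_L|\le\varepsilon S_B$, and its right test passes if $|S_R-S_B|\le\varepsilon S_B$.

Both update rules of Dukhovny and Lange (2026) shift left when both tests pass. The original rule shifts right when the right test fails, and the modified rule does so when both fail. In the other cases, and in place of a left shift from level $1$, the chain stays. A trial is called *accepted* if it causes no right shift, since these are the trials retained for model selection. All results below hold for both rules.

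Let $p_j^+$ and $p_j^-$ be the exact shift probabilities. The two tests are not treated as independent or Gaussian. Every stationary distribution satisfies
$$
\pi_jp_j^+=\pi_{j+1}p_{j+1}^-.\tag{2}
$$
By the usual drift criterion, one exists if $p_j^+\le1/4$ and $p_j^-\ge1/2$ for all large $j$. This is the case, for example, when no margin vanishes and $S_\infty>0$.

### 4.2 The Stationary Error

**Theorem 5 (Stationary guarantee).** *There is $C=C(\mathrm{sf},\kappa,\alpha)$ such that, for every binary data set, every base learner, and every stationary distribution, a trial is accepted with probability at least $1/2$, and*
$$
\mathbb P\big(|S_B-S_\infty|\le\Delta_B\le C\,r(B)\ \big|\ \text{accepted}\big)\ge1-\alpha.
$$

The dependence on $n\varepsilon^2$ is unavoidable, even for the score alone.

**Theorem 6 (Matching lower bound).** *There are $c,C>0$, depending only on $\mathrm{sf}$ and $\alpha$, with the following property. If $\varepsilon\ge C/n$ and $T_0\ge C\log n$, then there are a binary data set of size $n$ and a learner for which a stationary distribution exists and, under every such distribution,*
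$$
\mathbb P\big(\text{accepted},\ S_\infty-S_B\ge c\min(1,n\varepsilon^2)\big)\ge1-\alpha.
$$

Together, the two theorems give the exact threshold for uniform reliability.

**Corollary 7 (Reliability threshold).** *Let $n\to\infty$ with $n\varepsilon\to\infty$ and $T_0/\log n\to\infty$. The supremum of $\mathbb E\big[|S_B-S_\infty|\mid\text{accepted}\big]$ over binary data sets, learners, and stationary distributions tends to zero if and only if $\varepsilon\sqrt n\to0$.*

### 4.3 The Stationary Ensemble Size

A statement about the number of trees requires information on the margins. The following condition is a finite-sample version of a bounded margin density that is positive at zero:
$$
S_\infty\ge\frac12,\qquad \frac uA\le\frac1n\#\{i:|m_i|\le u\}\le Au\quad\text{for }\frac1n\le u\le1.\tag{3}
$$
It places no restriction on the dependence between votes.

**Theorem 8 (Scaling with the tolerance).** *Assume (3). There are $c,C>0$, depending only on $\mathrm{sf}$, $\alpha$, and $A$, with the following property. If $\varepsilon\ge C/n$ and $C\le T_0\le\varepsilon^{-2}$, then a stationary distribution exists and, under every such distribution, with probability at least $1-\alpha$,*
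$$
\frac{c}{n^2\varepsilon^4}\le B\le\frac C{\varepsilon^2},\qquad \Delta_B\le Cn\varepsilon^2.
$$
*For every even $n$, there is an example satisfying (3) with $A=8$ in which the upper bound improves to $B\le Cn^{-2}\varepsilon^{-4}$ whenever, in addition, $T_0\le n^{-2}\varepsilon^{-4}$.*

The order $O(\varepsilon^{-2})$ of Dukhovny and Lange (2026) is thus a valid upper bound for the exact chain under (3). Proportionality to $\varepsilon^{-2}$ can fail throughout the range $1/n\ll\varepsilon\ll n^{-1/2}$. In the example, the accuracy fluctuates on the scale $n^{-1/2}T^{-1/4}$, so the variance model $v/T$ does not apply.

## 5 Discussion

A small change in OOB accuracy is informative because unresolved predictions necessarily produce noise. The test detects that noise even when the mean score curve is flat. The same randomness that makes plateau search a stochastic process therefore supplies its guarantee.

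In the worst case, the error associated with a tolerance $\varepsilon$ is of order $n\varepsilon^2$, up to the loss $\kappa$. A fixed tolerance gives less protection on a larger data set, because the noise averages out. A target error $\delta\ge1/n$ corresponds to a tolerance of roughly $\sqrt{\delta/n}$.

Theorem 3 does not require the other hyperparameters to have stabilized. If they are chosen from earlier trials and each trial uses fresh trees, it applies conditionally on the past. It is a guarantee for each trial, however, and does not correct for selecting the best of many trials.

Several limitations remain. The constants produced by the proof are far too large for numerical calibration. The loss $\kappa$ disappears under (3), but its removal in general is not proved. The examples use learners tailored to the data, and do not show that CART attains the worst case. Finally, the results concern OOB accuracy relative to the infinite forest. They do not cover ROC-AUC or the difference between OOB and population error.

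## Appendix A. Proofs

The constants $c,C>0$ may change from line to line. They never depend on $n$, the data, or the learner. Logarithms are natural, $\|\cdot\|_p$ is the $L^p$ norm, and $\operatorname{osc}\chi=\max\chi-\min\chi$.

### A.1 Conditioning on a Noisy Copy of a Tree

**Lemma 9.** *Let $n$ exceed an absolute constant, let $I\subseteq\{1,\dots,n\}$, and let $w_i>0$ for $i\in I$. There are a deterministic set $K\subseteq I$ with $|K|\le34\sum_iw_i+1$ and a random variable $\theta$, defined jointly with $Z$, such that $Z_K$ is a function of $\theta$ and the following statements hold on $J=I\setminus K$.*

*(a) For $p\ge2$ and functions $\chi_i:\{-1,0,1\}\to\mathbb R$,*
$$
\Big\|\sum_{i\in J}\big(\chi_i(Z_i)-\mathbb E[\chi_i(Z_i)\mid\theta]\big)\Big\|_p\le C_p\Big(\sum_{i\in J}\frac{(\operatorname{osc}\chi_i)^2}{w_i}\Big)^{1/2}.
$$

*(b) $\mathbb E\operatorname{Var}(M_i\mid\theta)\ge1/200$ for $i\in J$.*

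*(c) The matrix $\Sigma=\mathbb E\operatorname{Cov}(Z_J\mid\theta)$ has diagonal entries in $[1/200,1]$ and satisfies $\Sigma\preceq\operatorname{diag}(1/w_i)$. Its correlations satisfy $\rho_{ij}^2\le199/200$ for $i\ne j$, and $\sum_jw_j\rho_{ij}^2\le200$.*

**Proof.** We first record three entropy bounds. For large $n$ and every index set $K$,
$$
H(M_i)\le0.66,\qquad H(Z_i\mid M_i)\le q\log2\le0.255,\qquad H(M_K)\ge0.65|K|.\tag{4}
$$
The first two follow from $q\le e^{-1}$, since a Bernoulli$(e^{-1})$ variable has entropy $0.6578\ldots$.

For the third, the bootstrap counts are independent Poisson$(1)$ variables conditioned on having sum $n$, an event of probability at least $1/(e\sqrt n)$. The law of $M$ is therefore at most $e\sqrt n$ times the product Bernoulli$(e^{-1})$ law. Hence
$$
H(M)\ge n\big[q-(1-q)\log(1-e^{-1})\big]-\log(e\sqrt n)\ge0.65n
$$
for large $n$. By exchangeability, $H(M_1,\dots,M_k)$ is concave in $k$, which gives (4).

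Let $g_i,g_i'$ be standard Gaussians, independent of each other and of $Z$, and put
$$
\theta_0=\big(Z_i+w_i^{-1/2}g_i,\ M_i+w_i^{-1/2}g_i'\big)_{i\in I}.
$$
The Gaussian channel bound shows that the mutual information between $Z$ and $\theta_0$ is at most $\frac12\sum_iw_i(\operatorname{Var}Z_i+\operatorname{Var}M_i)\le\frac12\sum_iw_i$.

Start from $K=\varnothing$. As long as there are distinct $i,j\in I\setminus K$ with
$$
H(M_j\mid\theta_0,Z_K,Z_i)<0.1,
$$
add both to $K$. By the chain rule, each step increases $H(Z_K\mid\theta_0)$ by at most $0.66+0.255+0.1+0.255=1.27$. After $k$ steps,
$$
1.3k\le H(M_K)\le H(Z_K)\le\tfrac12\sum_iw_i+1.27k.
$$
Thus $2k\le34\sum_iw_i$. If only one index remains at the end, add it to $K$ as well. Set $\theta=(\theta_0,Z_K)$.

For (a), write $\chi_i(z)=\chi_i(0)+a_iz+a_i'|z|$, where $|a_i|,|a_i'|\le\operatorname{osc}\chi_i$. Let $\xi=\sum_iw_i^{-1/2}(a_ig_i+a_i'g_i')$. Then $\sum_i\chi_i(Z_i)+\xi$ is a function of $\theta$, so the centered sum in (a) equals $\mathbb E[\xi\mid\theta]-\xi$. Since $\xi$ is Gaussian, (a) follows. Taking $a_i'=0$ and $p=2$ also gives $\Sigma\preceq\operatorname{diag}(1/w_i)$.

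The entropy of a Bernoulli variable is at most $2\log2$ times its standard deviation. For distinct $i,j\in J$, the stopping condition and Jensen's inequality therefore give
$$
\mathbb E\operatorname{Var}(Z_j\mid\theta,Z_i)\ge\mathbb E\operatorname{Var}(M_j\mid\theta,Z_i)\ge\Big(\frac{0.1}{2\log2}\Big)^2\ge\frac1{200}.
$$
This proves (b). The number $\Sigma_{jj}(1-\rho_{ij}^2)$ is the mean squared error of a predictor of $Z_j$ based on $(\theta,Z_i)$, so it is also at least $1/200$. This gives the bounds on $\Sigma_{jj}$ and $\rho_{ij}$. Finally, $\Sigma\preceq\operatorname{diag}(1/w_i)$ implies $\Sigma\operatorname{diag}(w_i)\Sigma\preceq\Sigma$. The diagonal of this inequality gives the last assertion of (c). ∎

### A.2 A Conditional Variance Bound

In the setting (1), take independent copies $(Z^{(t)},\theta^{(t)})$ of the pair in Lemma 9, and write $\Theta=(\theta^{(1)},\dots,\theta^{(b)})$.

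**Lemma 10.** *Let $b\ge6$, and let $\chi_i:\mathbb Z\to\mathbb R$ have total variation at most $2$. Then*
$$
\mathbb E\operatorname{Var}\Big(\sum_{i\in J}\chi_i(X_i)\ \Big|\ \Theta\Big)\le C\sum_{i\in J}\frac{v_i}{w_i},
$$
*where $C$ is absolute and each $v_i$ may be chosen in any of the following ways:*

1. *$v_i=1$;*
2. *$v_i=\sqrt s$, if $\sum_x|\chi_i(x)|\le s\sqrt b$ with $0<s\le1$;*
3. *$v_i=e^{-3|y_i|}$, if $\chi_i=f$.*

**Proof.** Let $\mathcal G_t=\sigma(\Theta,Z^{(1)},\dots,Z^{(t)})$. We have $\mathbb E[\chi_i(X_i)\mid\mathcal G_t]=\bar\chi_{t,i}(Z_i^{(t)})$, where
$$
\bar\chi_{t,i}(z)=\sum_kp_{t,i}(k)\,\chi_i\Big(x_i+\sum_{l<t}Z_i^{(l)}+z+k\Big)
$$
and $p_{t,i}$ is the conditional mass function of $\sum_{l>t}Z_i^{(l)}$ given $\Theta$. The family $(\bar\chi_{t,i})_i$ is independent of $(Z^{(t)},\theta^{(t)})$, so Lemma 9(a) applies to each increment of the Doob martingale. It remains to show, for fixed $i$, that $\sum_t\mathbb Ea_t^2\le Cv_i$, where $a_t=\operatorname{osc}\bar\chi_{t,i}$ on $\{-1,0,1\}$.

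Divide the trees other than $t$ into three classes according to their index modulo $3$. Let $V$ be the sum of $\operatorname{Var}(M_i^{(l)}\mid\theta^{(l)})$ over the indices $l>t$ in class $0$. Lemma 9(b) and Hoeffding's inequality give
$$
\mathbb E(1+V)^{-p}\le C_p(b-t+1)^{-p},\qquad p>0.
$$
The conditional characteristic function of $Z_i$ at $\omega$ has squared modulus at most $1-2\operatorname{Var}(M_i\mid\theta)(1-\cos\omega)$. Fourier inversion on $[-\pi,\pi]$ yields
$$
\sup_kp_{t,i}(k)\le\frac C{\sqrt{1+V}},\qquad \sup_k|p_{t,i}(k+1)-p_{t,i}(k)|\le\frac C{1+V}.\tag{5}
$$
The same calculation without conditioning shows that the sum over any one class has atoms of size at most $C/\sqrt b$.

Put $X^-=X_i-Z_i^{(t)}$ and $d(x)=|\chi_i(x+1)-\chi_i(x)|+|\chi_i(x)-\chi_i(x-1)|$, so that $\sum_xd(x)\le4$. Then
$$
a_t\le\mathbb E[d(X^-)\mid\mathcal G_{t-1}]\le C(1+V)^{-1/2}.
$$
Multiplying these two bounds and integrating first over class $1$ gives
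$$
\mathbb Ea_t^2\le C\,\mathbb E\big[(1+V)^{-1/2}d(X^-)\big]\le\frac C{\sqrt{b(b-t+1)}}.\tag{6}
$$
Summation over $t$ proves the first choice.

For the second, (5) gives $a_t\le Cs\sqrt b/(1+V)$. The indices with $b-t+1>sb$ therefore contribute at most $Cs$. By (6), the others contribute at most $C\sqrt s$.

For the third, we may assume $|y_i|\ge4$. If $d(X^-)\ne0$, then $|X^-|\le1$, so one class sum differs from its mean by at least $|y_i|\sqrt b/6$. For each class, this event has probability at most $2e^{-y_i^2/72}$. On that event, integrate in (6) first over a different class among $1$ and $2$, and then apply Cauchy–Schwarz. This multiplies the bound in (6) by $Ce^{-y_i^2/144}$, which is at most a constant times $e^{-3|y_i|}$. ∎

### A.3 Proof of Proposition 1

Put $\beta=\alpha^2/5$. Apply Lemma 9 to all observations, with $w_i=e^{-|y_i|}/(100\Lambda)$. For large $N$, we have $|K|\le0.34N+1\le N/2$.

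Let $\widetilde Z^{(t)}$ be a conditionally independent copy of $Z^{(t)}$ given $\theta^{(t)}$, and define $\widetilde X$ and $\widetilde F$ accordingly. Conditioning on $\Theta$ and applying Jensen's inequality gives
$$
\mathbb P\big(|F-z|\le c\sqrt N\big)^2\le\mathbb P\big(|F-\widetilde F|\le2c\sqrt N\big).\tag{7}
$$
The observations in $K$ cancel from $F-\widetilde F$.

*Step 1: truncation and smoothing.* Let $\lambda'\ge\lambda$ and $s\le1/3$ be constants to be chosen. Put $J'=\{i\in J:|y_i|\le\lambda'\}$, so that $|J'|\le e^{\lambda'}\Lambda N$. Fix a smooth nondecreasing function $\varphi$ equal to $0$ on $(-\infty,-s]$ and to $1$ on $[s,\infty)$. Define
$$
\Gamma=\sum_{i\in J'}\big[\varphi(X_i/\sqrt b)-\varphi(\widetilde X_i/\sqrt b)\big].
$$
If $s\sqrt b\ge1$, the function $f-\varphi(\cdot/\sqrt b)$ has total variation at most $2$ and absolute sum at most $3s\sqrt b$. Using the second choice in Lemma 10 on $J'$ and the third on $J\setminus J'$, we obtain
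$$
\mathbb E(F-\widetilde F-\Gamma)^2\le C\Lambda^2N\big(e^{2\lambda'}\sqrt s+e^{-\lambda'}\big),\tag{8}
$$
with $C$ absolute. From now on, all vectors and sums are restricted to $J'$.

*Step 2: Gaussian replacement.* Let $G^0,G,\widetilde G$ be independent centered Gaussian vectors with covariances $\operatorname{Cov}(\mathbb E[Z\mid\theta])$, $\Sigma$, and $\Sigma$. Put
$$
\Gamma_G=\sum_i\big[\varphi(y_i+G_i^0+G_i)-\varphi(y_i+G_i^0+\widetilde G_i)\big].
$$
We claim that, for every smooth compactly supported $\psi$,
$$
\big|\mathbb E\psi(\Gamma/\sqrt N)-\mathbb E\psi(\Gamma_G/\sqrt N)\big|\le C/\sqrt b.\tag{9}
$$
The constants in this step may depend on $\psi,s,\lambda',\Lambda$.

Call $(\xi,\widetilde\xi)$ a *pair* if it is distributed as $(Z-m,\widetilde Z-m)$ or as $(G^0+G,G^0+\widetilde G)$. The two kinds have the same first and second moments. In each, the two components are conditionally independent copies given a side variable, namely $\theta$ or $G^0$. For smooth functions with $|\chi_i'(u)|\le\ell_i(1+u^2)$, both kinds satisfy
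$$
\Big\|\sum_i[\chi_i(\xi_i)-\chi_i(\widetilde\xi_i)]\Big\|_3\le C\Big(\sum_i\ell_i^2\Big)^{1/2}.\tag{10}
$$
For the first kind, this is Lemma 9(a). For the second, condition on $G^0$ and use $\|\Sigma\|\le100\Lambda e^{\lambda'}$ in the Gaussian Poincaré inequality (Pisier, 1986),
$$
\|h(G)-h(\widetilde G)\|_3\le C\|\Sigma\|^{1/2}\,\big\||\nabla h(G)|\big\|_3.
$$

Let $(U,\widetilde U)$ be $(y,y)$ plus $b^{-1/2}$ times a sum of at most $b$ independent pairs of either kind. If $|\chi_i'|\le\ell_i$, then
$$
\Big\|\sum_i[\chi_i(U_i)-\chi_i(\widetilde U_i)]\Big\|_3\le C\Big(\sum_i\ell_i^2\Big)^{1/2}.\tag{11}
$$
Indeed, the two sums have the same conditional mean given all side variables. Expand each as a Doob martingale, as in Lemma 10. By (10), every increment has $L^3$ norm at most $C(\sum_i\ell_i^2/b)^{1/2}$, and Burkholder's inequality gives (11).

Taylor's formula reads
$$
\varphi(u+z/\sqrt b)-\varphi(u)=\sum_{k=1}^3b^{-k/2}P_k(u,z),
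$$
where $P_1=\varphi'(u)z$, $P_2=\varphi''(u)z^2/2$, and $P_3$ is the rescaled remainder. These functions satisfy $|\partial_uP_k|\le C|z|^k$ and $|\partial_zP_k|\le C(1+z^2)$.

Adding one more independent pair changes $\Gamma_0=N^{-1/2}\sum_i[\varphi(U_i)-\varphi(\widetilde U_i)]$ by $D_1+D_2+D_3$, where
$$
D_k=b^{-k/2}N^{-1/2}\sum_i\big[P_k(U_i,\xi_i)-P_k(\widetilde U_i,\widetilde\xi_i)\big].
$$
Add and subtract $P_k(\widetilde U_i,\xi_i)$. Applying (11) conditionally on $\xi$, and (10) conditionally on $\widetilde U$, gives $\|D_k\|_3\le Cb^{-k/2}$. Consequently,
$$
\mathbb E\psi(\Gamma_0+D_1+D_2+D_3)=\mathbb E\big[\psi(\Gamma_0)+\psi'(\Gamma_0)(D_1+D_2)+\tfrac12\psi''(\Gamma_0)D_1^2\big]+O(b^{-3/2}).
$$
The expectation on the right depends on the added pair only through its first two moments. Replacing the $b$ pairs one at a time proves (9).

*Step 3: a variance bound independent of $s$ and $\lambda'$.* Condition on $G^0$. Put $u_i=y_i+G_i^0$, $\sigma_i^2=\Sigma_{ii}$, and $Q=\sum_i\varphi(u_i+G_i)$. Let $c_{ik}$ be the orthonormal Hermite coefficients of $g\mapsto\varphi(u_i+\sigma_ig)$, and let $\nu_i=\sum_{k\ge1}c_{ik}^2\le1$. Then
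$$
\operatorname{Var}(Q\mid G^0)=\sum_{k\ge1}\sum_{i,j}c_{ik}c_{jk}\rho_{ij}^k.
$$
Each inner sum is nonnegative. For $\tau\in(0,1/3]$ and $\zeta=1-\tau^2$, it follows that
$$
\operatorname{Var}(Q\mid G^0)\ge\sum_{k\ge2}(1-\zeta^{k-1})\sum_{i,j}c_{ik}c_{jk}\rho_{ij}^k.\tag{12}
$$

For $i\ne j$ and $k\ge2$, Lemma 9(c) gives
$$
(1-\zeta^{k-1})|\rho_{ij}|^k\le\tau^2(k-1)|\rho_{ij}|^k\le C\tau^2\rho_{ij}^2.
$$
Also, $2\sqrt{\nu_i\nu_j}\le\nu_iw_j/w_i+\nu_jw_i/w_j$. The off-diagonal part of (12) is therefore bounded in absolute value by
$$
C\tau^2\sum_{i\ne j}\sqrt{\nu_i\nu_j}\,\rho_{ij}^2\le C\tau^2\sum_i\nu_i/w_i.
$$
The variable $G_i^0+G_i$ has variance at most $1$, and $\varphi$ is constant on each side of $[-1,1]$. Hence $\mathbb E\nu_i\le Ce^{-2|y_i|}$. With probability at least $1-\beta$, the off-diagonal part is at most $C\tau^2\Lambda^2N/\beta$.

The diagonal contribution of each $i$ is nonnegative. It is also at least
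$$
\sum_{k\ge1}(1-\zeta^k)c_{ik}^2-\tau^2=\tfrac12\mathbb E\big[\varphi(u_i+\sigma_ig)-\varphi(u_i+\sigma_ig_\zeta)\big]^2-\tau^2,
$$
where $g_\zeta=\zeta g+\sqrt{1-\zeta^2}\,g'$ and $g,g'$ are independent standard Gaussians. Suppose that $s\le\tau$. On the event
$$
u_i+\sigma_ig\in[-2\tau,-\tau],\qquad \sigma_ig'\ge3+|u_i|,
$$
we have $u_i+\sigma_ig_\zeta\ge\tau$, so the squared difference equals $1$. If $|u_i|\le\lambda+2/\sqrt\beta$, this event has probability at least $c(\lambda,\beta)\tau$.

Between $N/2$ and $N$ indices of $J'$ have $|y_i|\le\lambda$. Since $\mathbb E(G_i^0)^2\le1$, Markov's inequality shows that, with probability at least $1-\beta$, at least $N/4$ of them have $|u_i|\le\lambda+2/\sqrt\beta$.

The diagonal part is thus at least of order $\tau N$, while the off-diagonal part is at most of order $\tau^2N$. We can fix $\tau,c_1>0$, depending only on $\lambda,\Lambda,\beta$, such that
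$$
\mathbb P\big(\operatorname{Var}(Q\mid G^0)\ge c_1N\big)\ge1-2\beta\qquad\text{for all }s\le\tau,\ \lambda'\ge\lambda.\tag{13}
$$

*Step 4: conclusion.* Put $c_2=\beta\sqrt{c_1}/4$. By (8), we can choose first $\lambda'$ and then $s\le\tau$ so that
$$
\mathbb P\big(|F-\widetilde F-\Gamma|>c_2\sqrt N\big)\le\beta.
$$

Theorem 2.2 of Chatterjee (2009) states the following. If $G\sim\mathcal N(0,\Sigma)$, $h\in C^2$, and $h(G)$ has a finite fourth moment, then its total variation distance from the normal law with the same mean and variance is at most
$$
\frac{2\sqrt5\,\|\Sigma\|^{3/2}\,(\mathbb E|\nabla h(G)|^4)^{1/4}\,(\mathbb E\|\nabla^2h(G)\|^4)^{1/4}}{\operatorname{Var}h(G)}.
$$
For $Q$, the gradient has length at most $C\sqrt N$ and the Hessian is diagonal with bounded entries. On the event in (13), the conditional distance is therefore at most $C/\sqrt N$. Conditioning also on $\widetilde G$, we obtain
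$$
\mathbb P\big(|\Gamma_G|\le4c_2\sqrt N\big)\le2\beta+\frac{8c_2}{\sqrt{2\pi c_1}}+\frac C{\sqrt N}\le3\beta+\frac C{\sqrt N}.
$$

Apply (9) to a function $0\le\psi\le1$ that equals $1$ on $[-3c_2,3c_2]$ and vanishes outside $[-4c_2,4c_2]$. This gives
$$
\mathbb P\big(|F-\widetilde F|\le2c_2\sqrt N\big)\le4\beta+C(N^{-1/2}+b^{-1/2})\le\alpha^2
$$
for large $N$ and $b$. By (7), the proposition follows. ∎

### A.4 Proof of Proposition 2

We first show that observations that are close to a tie cannot all jump over it together.

**Lemma 11.** *For $\lambda>0$ and $\beta\in(0,1)$, there is $c>0$ with the following property. In the setting (1), let $I$ consist of $k$ observations with $|y_i|\le\lambda$. If $0<u\le1$ and $u^2\min(k,b)\ge1/c$, then, with probability at least $1-\beta$, at least $cuk$ of them satisfy $|X_i|\le u\sqrt b$.*

**Proof.** Apply Lemma 9 on $I$ with $w_i=1/100$, so that $|J|\ge k/2$. For $i\in J$, the conditional mean $\mathbb E[X_i\mid\Theta]$ has second moment at most $(\lambda^2+1)b$. By Lemma 9(c) and Hoeffding's inequality, the conditional variance lies in $[b/400,b]$, except with probability exponentially small in $b$.

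By Markov's inequality, with probability at least $1-\beta/2$, at least $k/4$ indices have conditional variance in this range and conditional mean at most $C\sqrt b$ in absolute value. For each of them, the Berry–Esseen theorem gives
$$
\mathbb P\big(|X_i|\le u\sqrt b\mid\Theta\big)\ge2c'u-C/\sqrt b\ge c'u,
$$
with $c'=c'(\lambda,\beta)>0$. On this event, the count $\#\{i\in J:|X_i|\le u\sqrt b\}$ has conditional mean at least $c'uk/4$. By Lemma 10, its expected conditional variance is at most $Ck$. It falls below its conditional mean by more than $c'uk/8$ with probability at most $C/(u^2k)\le\beta/2$. ∎

**Proof of Proposition 2.** Put $\beta=\alpha/8$ and
$$
\delta=n\varepsilon^2+\frac1n+T^{-2/\kappa},\qquad u=\delta^{\kappa/8},\qquad h=\lceil u\sqrt T\rceil.
$$
Since $\delta^{1-\kappa}\le r(T)$ and $\Delta_T\le1$, it suffices to prove
$$
\mathbb P\big(|S_T-\widehat S|\le\varepsilon,\ \Delta_T\ge\delta^{1-\kappa}\big)\le8\beta\tag{14}
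$$
when $\delta$ is smaller than a constant depending on $\eta,\kappa,\alpha$. We use the relations
$$
u^4T\ge1,\qquad 1/u\le h\le2u\sqrt T,\qquad n\delta\ge\max(1,n^2\varepsilon^2).
$$
Define the martingales $Y_i(t)=X_i(t)+(T-t)m_i$ for $0\le t\le T$.

*Step 1: many unresolved predictions force many near-ties.* Let $\mathcal N$ be the event that at least $n\delta/u$ observations satisfy $|X_i(T)|\le h$. We claim that
$$
\mathbb P\big(\Delta_T\ge\delta^{1-\kappa},\ \mathcal N^c\big)\le2\beta.\tag{15}
$$

Divide $[0,T]$ into at most $2u^{-3}$ intervals with integer endpoints and lengths at most $2u^3T$. Call $i$ exceptional if $Y_i$ changes by more than $h/2$ between the endpoints of one of them. By Hoeffding's inequality, the expected number of exceptional observations is at most $4nu^{-3}e^{-1/(16u)}$, which is at most $\beta n\delta$ for small $\delta$. With probability at least $1-\beta$, there are at most $n\delta$ of them.

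An observation counted by $\Delta_T$ satisfies $Y_i(0)Y_i(T)\le0$. Unless it is exceptional, it therefore has $|Y_i(t)|\le h/2$ at the left endpoint of some interval. Suppose that there are at most $n\delta$ exceptional observations and that $n\Delta_T\ge n\delta^{1-\kappa}=u^{-8}n\delta$. Then some left endpoint $t$ has at least $k_0=u^{-5}n\delta/4$ observations with $|Y_i(t)|\le h/2$.

The first left endpoint with this property is a stopping time. Condition on its value $t$ and on the trees up to it, and put $b=T-t$. There are two cases.

If $b\le\beta h^2/8$, each of these martingales moves by more than $h/2$ with probability at most $\beta/2$. With probability at least $1-\beta$, at least half of them end in $[-h,h]$.

If $b>\beta h^2/8$, apply Lemma 11 with $\lambda=\sqrt{2/\beta}$ and width $u'=\min(1,h/\sqrt b)\ge u$. Its hypotheses hold for small $\delta$, because $u'^2b\ge\beta/(8u^2)$ and $u'^2k_0\ge u^{-3}/4$. With probability at least $1-\beta$, at least $cuk_0$ of the martingales end in $[-h,h]$.

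In both cases, the count exceeds $n\delta/u$ for small $\delta$. This proves (15).

*Step 2: choice of a regular scale.* Let $E=\mathcal N\cap\{|S_T-\widehat S|\le\varepsilon\}$, and put
$$
\Psi_k=\sum_i\exp\Big(-\frac{|X_i(T)|}{2^kh}\Big).
$$
Let $k_*$ be the largest integer with $4^{k_*}h^2\le\eta T$. For small $\delta$, we have $k_*\ge(\kappa/8)\log(1/\delta)$. On $E$,
$$
n\delta\le\frac{n\delta}{eu}\le\Psi_0\le\dots\le\Psi_{k_*}\le n.
$$
Hence at least half of the indices $1\le k\le k_*$ satisfy $\Psi_k\le e^{16/\kappa}\Psi_{k-1}$. By averaging, there is a deterministic $k$ for which
$$
E_k=E\cap\{\Psi_k\le e^{16/\kappa}\Psi_{k-1}\}
$$
has probability at least $\mathbb P(E)/2$.

*Step 3: application of Proposition 1.* Put $b=4^kh^2$ and $y_i=Y_i(T-b)/\sqrt b$. The last $b$ trees are independent of $\widehat S$ and the earlier trees jointly. Write $X_i(T)/\sqrt b=y_i+U_i$. Then $U$ is independent of $y$, with $\mathbb E|U_i|\le1$ and $\mathbb Ee^{2|U_i|}\le2e^2<15$.

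Let $W_1=\sum_ie^{-|y_i|}$ and $W_2=\sum_ie^{-2|y_i|}$. Outside an event of probability $2\beta$,
$$
\Psi_{k-1}\le15W_2/\beta,\qquad \Psi_k\ge e^{-1/\beta}W_1.\tag{16}
$$
The first bound is Markov's inequality. For the second, the average of $|U_i|$ with weights $e^{-|y_i|}/W_1$ is at most $1/\beta$ with probability at least $1-\beta$, and Jensen's inequality applies.

On $E_k$, the bounds (16) imply $W_2\ge cn\delta/u$ and $W_1\le\Lambda_1W_2$, where $\Lambda_1=15e^{16/\kappa+1/\beta}/\beta$. Put $\lambda=\log(2\Lambda_1)$ and $N=\#\{i:|y_i|\le\lambda\}$. Since $W_2\le N+e^{-\lambda}W_1\le N+W_2/2$, it follows that
$$
W_1\le2\Lambda_1N,\qquad N\ge cn\delta/u.\tag{17}
$$

The event (17) depends only on the first $T-b$ trees. On it, $N\ge c/u$, $b\ge u^{-2}$, and $n\varepsilon\le C\sqrt{uN}$. For small $\delta$, Proposition 1 with $z=n\widehat S$ bounds the conditional probability of $|S_T-\widehat S|\le\varepsilon$ by $\beta$.

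Thus $\mathbb P(E_k)\le3\beta$ and $\mathbb P(E)\le6\beta$. Together with (15), this proves (14). ∎

### A.5 Proof of Theorem 3

For the larger forest, apply Proposition 2 at size $T'$, with $\widehat S=S_T$, $\eta=1-1/\mathrm{sf}$, and probability $\alpha/2$. Note that $r(T')\le r(T)$.

For the smaller forest, we may assume that $T$ exceeds any given constant, by increasing $C$. For a $T$-element set $I$ of the $T'$ trees, define $S_I$ and $\Delta_I$ from those trees, and let
$$
E(I)=\{|S_{T'}-S_I|\le\varepsilon,\ \Delta_I>C\,r(T)\}.
$$
All these events have the same probability $p$. Choose $I$ and $I'$ independently and uniformly. Conditioning on the trees gives $\mathbb P(E(I)\cap E(I'))\ge p^2$. On this intersection, $|S_I-S_{I'}|\le2\varepsilon$.

Put $\eta=(1-1/\mathrm{sf})/2$. The hypergeometric variable $|I\setminus I'|$ has mean at least $2\eta T$ and variance at most $T$. It is therefore at least $\eta T$, except with probability $1/(\eta^2T)$.

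Condition on such sets and list the trees of $I\cap I'$ first. Proposition 2 then applies to the forest $I$, with $\widehat S=S_{I'}$, tolerance $2\varepsilon$, and probability $\alpha^2/8$. Doubling the tolerance multiplies $r(T)$ by at most $4$. For large $C$ and $T$, we conclude that
$$
p^2\le\frac{\alpha^2}8+\frac1{\eta^2T}\le\frac{\alpha^2}4.
$$
A union bound over the two forests completes the proof. ∎

### A.6 Proof of Proposition 4

In all examples of this appendix, the feature vectors are distinct and the learner is tailored to the fixed data set. It can therefore assign any desired votes as a function of its bootstrap sample.

Let a tree be perfect with probability $\alpha/(2T')$. Otherwise, it behaves as follows.

1. The hold-out classes are balanced, and the tree predicts a single label everywhere, chosen by a fair coin.
2. The observations are grouped into pairs. If both members of a pair are out of bag, a fair coin chooses one of them. The tree gives probability $1$ to the correct label of that member and to the wrong label of the other. If only one member is out of bag, the tree outputs probability $1/2$.
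3. The same pairing is used with hard votes, and the wrong vote goes to a fixed rival class of the observation. If only one member is out of bag, its vote is uniform over the four remaining classes.

With probability at least $1-\alpha/2$, none of the $T'$ trees is perfect. In the first two settings, the vote totals then cancel in pairs, so both accuracies equal $1/2$.

In the third, the true and rival classes each receive votes with limiting frequency $e^{-2}/2>0.067$ as $n\to\infty$. Each remaining class has limiting frequency $(e^{-1}-e^{-2})/4<0.059$. By Hoeffding's inequality, the true and rival classes lead at every observation and at both sizes, except with probability $\alpha/2$. The same cancellation then applies.

In all three settings, the perfect trees give the true class a strict lead in expectation. Hence $S_\infty=1$. ∎

### A.7 Proof of Theorem 5

Summing (2) shows that right and left shifts have the same stationary probability. A right shift therefore has probability at most $1/2$.

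An accepted trial passes at least one test. Since $S_B\le1$, the corresponding absolute gap is at most $\varepsilon$. Also, $r(L)\le C\,r(B)$, because $B\le(\mathrm{sf}+1)L$. Apply Theorem 3 to $(L,B)$ and to $(B,R)$, each with probability $\alpha/4$. At every level,
$$
\mathbb P\big(\text{accepted},\ \Delta_B>C\,r(B)\big)\le\alpha/2.
$$
Averaging over the level and dividing by the acceptance probability gives the result. ∎

### A.8 Proof of Theorem 6 and Corollary 7

Call a learner *independent* if $Z_i=M_i\xi_i$, where the signs $\xi_i$ are independent of each other and of $M$. Any margins in $[-q,q]$ can be obtained in this way.

Distinct indicators $M_i,M_j$ are negatively correlated, and exchangeability bounds their correlation below by $-1/(n-1)$. The maximal correlation of two binary variables is their absolute correlation. It does not increase under independent randomization or on passing to i.i.d. sequences of pairs (Witsenhausen, 1975). An independent learner therefore satisfies
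$$
\operatorname{Var}S_T\le\frac2{n^2}\sum_i\operatorname{Var}f(X_i(T)).\tag{18}
$$

Put $N=\lfloor\min(c_0n^2\varepsilon^2,n/2)\rfloor$, where $c_0$ is a small constant. The constant $C$ in the theorem is chosen after $c_0$, so that $N$ is large. Take the independent learner with
$$
m_i=\frac{2^{-i}}{4\sqrt{T_1}}\quad(i\le N),\qquad m_i=q\quad(i>N).
$$
Then $S_\infty=1$ and $S_T\ge1/4$ always. For $T\ge T_0$, we have $n(1-q)^T\le1$, so (18) gives $\operatorname{Var}S_T\le4N/n^2$.

Pinsker's inequality, applied against the law with zero margin, and Hoeffding's inequality give, for $i\le N$,
$$
\big|\mathbb Ef(X_i(T))-\tfrac12\big|\le Cm_i\sqrt T,\qquad 1-\mathbb Ef(X_i(T))\le e^{-Tm_i^2/2}.
$$
Use the first bound when $m_i\sqrt T\le1$ and the second otherwise. Since the margins are geometric, adjacent grid sizes satisfy $|\mathbb ES_{T'}-\mathbb ES_T|\le C'/n$, where $C'$ depends only on $\mathrm{sf}$. This is at most $\varepsilon/8$.

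By Chebyshev's inequality, every test fails with probability at most a number $\beta$ that tends to zero with $c_0$. Hence $p_j^+\le\beta$ and $p_{j+1}^-\ge1-2\beta$ for all $j\ge1$. A stationary distribution exists, and (2) gives $\pi_1\ge1-\beta/(1-2\beta)$.

At level $1$, we have $\mathbb ES_B\le1-N/(2n)+C'/n$. Thus $S_B\le1-N/(4n)$, except with probability $O(1/N)$. Taking $\beta$ small and $N$ large proves Theorem 6.

In Corollary 7, if $\varepsilon\sqrt n\to0$, then $r(B)\le r(T_0)\to0$, and Theorem 5 applies for every $\alpha$. Otherwise, $n\varepsilon^2$ is bounded below along a subsequence, and Theorem 6 applies with $\alpha=1/2$. ∎

### A.9 Proof of Theorem 8

Hoeffding's inequality and (3) give
$$
\mathbb E\Delta_T\le\frac1n\sum_ie^{-Tm_i^2/2}\le C\Big(\frac1{\sqrt T}+\frac1n\Big).\tag{19}
$$
If $T_j\ge C\varepsilon^{-2}$, all three scores of a trial are within $\varepsilon/8$ of $S_\infty$ with probability at least $3/4$. Both tests then pass. Thus $p_j^+\le1/4$ and $p_j^-\ge3/4$ at these levels. A stationary distribution exists, and (2) shows that its masses decay geometrically there. This proves the upper bound on $B$.

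For the lower bound, put $\beta=1/12$. Consider adjacent grid sizes $T<T'$ with $T\le c_0n^{-2}\varepsilon^{-4}$, where $c_0$ is small. Then $T^{-1/2}\ge1/n$. Condition on the first $T$ trees, and use (1) with $b=T'-T\asymp T$. Each $y_i$ equals $T'm_i/\sqrt b$ plus a centered sub-Gaussian variable with bounded parameter. By (3),
$$
\mathbb E\sum_ie^{-|y_i|}\le C\sum_ie^{-|m_i|\sqrt T}\le\frac{Cn}{\sqrt T}.
$$
Moreover, at least $n/(A\sqrt T)$ observations have $|m_i|\le T^{-1/2}$, and these satisfy $\mathbb Ey_i^2\le C$. Markov's inequality gives constants $\lambda,\Lambda$, independent of $c_0$, such that, with probability at least $1-2\beta$,
$$
N=\#\{i:|y_i|\le\lambda\}\ge\frac n{2A\sqrt T}\ge\frac{n^2\varepsilon^2}{2A\sqrt{c_0}},\qquad \sum_ie^{-|y_i|}\le\Lambda N.
$$

For small $c_0$ and large $T_0$, Proposition 1 shows that the test between $T$ and $T'$ passes with probability at most $3\beta=1/4$. Hence $p_j^+\ge1/2$ and $p_j^-\le1/4$ whenever $T_j\le c_0n^{-2}\varepsilon^{-4}$. By (2), the stationary masses decay geometrically below this size, which proves the lower bound on $B$. The bound on $\Delta_B$ now follows from (19), Markov's inequality, and $1/n\le n\varepsilon^2$.

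For the last assertion, take the independent learner with margins $\pm qk/n$, $k=1,\dots,n/2$. Since $1/4\le q\le1/2$, it satisfies (3) with $A=8$. Symmetry gives $\mathbb ES_T=S_\infty=1/2$, and (18) gives
$$
\operatorname{Var}S_T\le\frac4{n^2}\sum_{k\ge1}\exp\Big(-\frac{Tq^2k^2}{2n^2}\Big)\le\frac C{n\sqrt T}.
$$
Both tests therefore pass with probability at least $3/4$ once $T_j\ge Cn^{-2}\varepsilon^{-4}$. A final application of (2) completes the proof. ∎

## References

L. Breiman. Random forests. *Machine Learning*, 45, 2001.

T. I. Cannings and R. J. Samworth. Random-projection ensemble classification. *Journal of the Royal Statistical Society B*, 79, 2017.

A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. *SIAM Journal on Computing*, 41, 2012.

S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, 143, 2009.

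A. A. Dukhovny and A. M. Lange. A stationary-distribution theory for triplet-based plateau search in Random Forest ensemble-size selection. arXiv:2606.30837, 2026.

A. El Alaoui and A. Montanari. An information-theoretic view of stochastic localization. *IEEE Transactions on Information Theory*, 68, 2022.

R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176, 2020.

D. Hernández-Lobato, G. Martínez-Muñoz, and A. Suárez. How large should ensembles of classifiers be? *Pattern Recognition*, 46, 2013.

J. Kalman and A. Moscovich. Optimized sequential testing for binary ensemble classifiers. arXiv:2606.15237, 2026.

P. Latinne, O. Debeir, and C. Decaestecker. Limiting the number of trees in random forests. In *Multiple Classifier Systems*, 2001.

M. E. Lopes. Estimating the algorithmic variance of randomized ensembles via the bootstrap. *Annals of Statistics*, 47, 2019.

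M. E. Lopes. Estimating a sharp convergence bound for randomized ensembles. *Journal of Statistical Planning and Inference*, 204, 2020.

A. Montanari. Estimating random variables from random sparse observations. *European Transactions on Telecommunications*, 19, 2008.

T. M. Oshiro, P. S. Perez, and J. A. Baranauskas. How many trees in a random forest? In *Machine Learning and Data Mining in Pattern Recognition*, 2012.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Mathematics 1206, 1986.

V. A. Porvatov, A. A. Dukhovny, and A. M. Lange. How many trees in a Random Forest? A revisited approach with plateau search and Optuna integration. *IEEE Access*, 14, 2026.

P. Probst and A.-L. Boulesteix. To tune or not to tune the number of trees in random forest. *Journal of Machine Learning Research*, 18, 2018.

P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In *Symposium on Discrete Algorithms*, 2012.

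A. Rao and A. Yehudayoff. Anti-concentration and the exact Gap-Hamming problem. arXiv:2201.01374, 2022.

J. A. Soloff, R. F. Barber, and R. Willett. Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 25, 2024.

H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics*, 28, 1975.
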